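# On the limits of Oja's product form with compressed data

Claude

*Autonomous unpublished manuscript*

## Abstract

With fully observed data, GROUSE is equivalent to Oja's algorithm, whose iterates are products of independent random matrices. With compressed data, both methods impute from their current estimate, and it has been suggested that this dependence might be avoided. We determine the cost of removing it, for $T$ noiseless Gaussian vectors from a random $k$-dimensional subspace of $\mathbb R^d$, each seen through $m>k$ Gaussian measurements.

(1) For estimators that are multilinear in $n$ semialgebraic features of bounded complexity per sample, there is an exact threshold at $n=\binom{d-m+k+1}{k}$. At the threshold, finitely many samples give exact recovery. Below it, the error is at least a power of $1/T$.

(2) For $2\le k<m<d$, every rotation-equivariant product of $d\times d$ matrices has mean squared error $\Omega(1/T)$, even from a warm start. The leading constant is at least $k(k-1)(d-k)(d-m-2)/(dm)$. A variant of Oja's algorithm attains it from a warm start, up to a factor that tends to one when $k/m\to0$ and $d-m\to\infty$.

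## 1 INTRODUCTION

Oja's algorithm (Oja, 1982) multiplies its estimate by a matrix that depends only on the newest sample. Orthonormalization can be postponed, so the output is a product of independent matrices applied to the initialization. Its global convergence theory rests on this form (Allen-Zhu and Li, 2017; Huang et al., 2021).

Balzano (2022) proved that GROUSE (Balzano et al., 2010) and Oja's algorithm give the same subspaces under a change of step size. She used this to transfer a local linear convergence result for compressed data from GROUSE to Oja's algorithm. The compressed update, however, fills in the unobserved part of each vector from the current estimate, so the product form is lost. Section 4.2 of that paper names this dependence as an obstacle and suggests that an analysis through Oja's algorithm might avoid it.

We ask whether some other update can keep both the product form and the linear rate. It can when $k=1$ or when the data are fully observed. In every other case we show that no rotation-equivariant $d\times d$ product can, and we identify its best rate. We then drop equivariance and allow states of any dimension, requiring instead that the update have bounded algebraic complexity. In that class we find the exact number of features per sample needed to beat a polynomial rate.

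## 2 PROBLEM FORMULATION

Fix $1\le k<m\le d$. Let $S$ be uniform on the Grassmannian $\mathcal G(d,k)$, with orthonormal basis $\bar U$. We observe
$$Z_t=(A_t,y_t),\qquad y_t=A_tx_t,\qquad x_t=\bar Us_t,$$
where $s_t\sim\mathcal N(0,I_k)$ and $A_t\in\mathbb R^{m\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries, all independent. This is the model of Balzano (2022, Theorem 3) with Gaussian data.

Write $P_S$ for the orthogonal projection onto $S$ and $Q_S=I-P_S$. The error of a $k$-dimensional estimate $U$ is
$$h(U,S)=\|Q_SP_U\|_F^2=\sum_i\sin^2\phi_i,$$
where the $\phi_i$ are the principal angles. For a sample $Z=(A,y)$, let $\Pi$ project onto the row space of $A$, and put $z=A^+y=\Pi x$ and $\hat z=z/\|z\|$. The sample reveals that $S$ has a nonzero intersection with
$$L(Z)=\{v:Av\in\operatorname{span}(y)\}.$$
Almost surely this space has dimension $\ell=d-m+1$. Set
$$N=\binom{k+\ell}{k}.$$

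A *feature map of complexity at most $\chi$* is a function $f:\mathbb R^{m\times d}\times\mathbb R^m\to\mathbb R^n$ whose graph is a Boolean combination of at most $\chi$ polynomial inequalities of degree at most $\chi$. Any fixed formula using arithmetic, roots, comparisons, pseudoinverses and clipping has bounded complexity, whatever real parameters it contains.

A *multilinear estimator with $n$ features* outputs
$$\hat u=\Phi\big(f_1(Z_1),\dots,f_T(Z_T)\big)\in\mathbb R^d,$$
where $\Phi$ is linear in each argument. The maps $\Phi,f_1,\dots,f_T$ may depend on $T$ and on randomness independent of $S$ and the data. Memory and running time are unrestricted. A matrix-valued estimator is multilinear if each of its columns is.

Constants $c,C>0$ depend only on $d,m,k$ and, where relevant, $\chi$.

### 2.1 Related Work

With full data of exact rank $k$, Tang (2019) proved linear convergence of a Krasulina-type method, one of the three algorithms that Balzano (2022) showed equivalent. With compressed data, Zhang and Balzano (2022) proved that one GROUSE step contracts the expected error by a fixed factor. This holds near $S$, for large enough $m$, and with high probability over $A_t$.

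Another approach builds a covariance estimate from each sample, independently of the iterate. Azizyan et al. (2018) analyze debiased back-projections, and De Sa et al. (2015) analyze products of sampled matrices. Their guarantees are polynomial in the accuracy.

Statistical lower bounds do not explain this difference. Those of Azizyan et al. concern covariance estimation. Those of Saad-Falcon et al. (2026), for compressed eigenvector estimation, vanish when the trailing eigenvalues are zero. In our model finitely many samples determine $S$, so a lower bound must come from the form of the algorithm. Sharan et al. (2019) obtain such bounds for regression by limiting memory in bits, whereas we allow exact real states. We know of no earlier lower bound for the classes considered here.

Several ingredients are classical. The number $N$ is the bound in the two families theorem of Bollobás (1965), and in its subspace and skew versions (Lovász, 1977; Frankl, 1982). We need extremal skew families inside an arbitrarily small neighborhood, and we construct them below. Rank arguments against matrix products go back to Nisan (1991). Our upper bounds use Plücker coordinates, which Tsakiris (2023) applied to matrix completion, and randomized Kaczmarz projections (Strohmer and Vershynin, 2009).

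## 3 ALGORITHMS AND RESULT

We study the following generalization of Oja's algorithm.

**Algorithm 1 (product algorithm).** Given $U_0\in\mathbb R^{d\times k}$ and matrix-valued functions $M_t$, set $U_{t+1}=M_t(Z_t)U_t$ and report the column span.

Orthonormalizing between steps does not change the spans. If $U_0$ is independent of $S$, Algorithm 1 is multilinear, with the $d^2$ entries of $M_t$ as features. More generally, a linear recursion on $\mathbb R^D$ with a linear readout is multilinear with $D^2$ features.

The obstruction is geometric. To leave a correct estimate in place, $M(Z)$ must preserve every subspace consistent with $Z$. If $m=d$, these subspaces all contain $x$, and $I+\eta xx^T$ preserves them. If $k=1$, they all lie in $L(Z)$, and $P_{L(Z)}$ preserves them. Otherwise only scalar matrices do so. Consistency does become a linear condition in Plücker coordinates, and the next theorem shows that no smaller set of features can replace them.

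**Theorem 1.** *Let $1\le k<m\le d$.*

*(a) For every $\chi$ there are $\gamma,C<\infty$, depending only on $d,m,k,\chi$, such that for every $T$, every multilinear estimator with $n<N$ features of complexity at most $\chi$ satisfies*
$$\mathbb P\big(\hat u\ne0\ \text{ and }\ \|Q_S\hat u\|\le T^{-\gamma}\|\hat u\|\big)\le C/T .$$

*(b) There is a multilinear estimator with $N$ features, of complexity bounded in terms of $d$, that almost surely outputs a basis of $S$ from $(N-1)\lceil(d-k)/\ell\rceil$ samples.*

Below the threshold, then, not even one vector of $S$ can be found at a superpolynomial rate. The proof uses three lemmas.

Call a sequence of pairs of subspaces $(S_i,L_i)$ a *ladder* if $S_i\cap L_i=0$ for all $i$ and $S_i\cap L_j\neq0$ for $i<j$.

**Lemma 1.** *Let $S_0,L_0$ have dimensions $k,\ell\ge1$ in a real vector space of dimension at least $k+\ell$, and suppose they intersect in a line. Any neighborhoods of $S_0$ and $L_0$ contain a ladder of length $\binom{k+\ell}{k}$.*

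*Proof.* We induct on $k+\ell$. Let $u$ span $S_0\cap L_0$. We first find a ladder of length $\binom{k+\ell-1}{k-1}$ in which every $S_i$ contains $u$. If $k=1$, take $S_0$ together with a perturbation of $L_0$ that misses $u$.

If $k\ge2$, choose a hyperplane $H\not\ni u$. Put $S'=S_0\cap H$ and $L'=L_0\cap H$, and pick $0\ne v\in S'$. In $H$, the spaces $S'$ and $L''=L'\oplus\langle v\rangle$ have dimensions $k-1$ and $\ell$ and intersect in a line.

Choose a linear functional $\psi$ on $H$ with $\psi(v)=1$ and $\psi(L')=0$, and let $\iota(w)=w+\tau\psi(w)u$. As $\tau\to\infty$, the space $\iota(L'')=L'\oplus\langle v+\tau u\rangle$ tends to $L_0$. Fix $\tau$ large. By induction, take a ladder $(S_i',L_i')$ of length $\binom{k+\ell-1}{k-1}$ in $H$, close enough to $(S',L'')$. Set
$$S_i=\langle u\rangle\oplus S_i',\qquad L_i=\iota(L_i').$$
Since $S_i\cap L_j=\iota(S_i'\cap L_j')$, this is the required ladder.

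Exchanging the roles of the two spaces and reversing the order gives a second ladder, of length $\binom{k+\ell-1}{k}$, in which every $L_j$ contains $u$. Place it after the first. The intersections between the two parts contain $u$, and the lengths add to $\binom{k+\ell}{k}$. ∎

Let $X_S=\{(A,y):y\in AS\}$ be the set of samples consistent with $S$.

**Lemma 2.** *Let $B$ be an open ball of samples. Let $\varphi:B\to\mathbb R^n$ be analytic and semialgebraic, with linearly independent components and $n<N$. Call $S$ exceptional if $X_S\cap B$ is nonempty and $\langle b,\varphi\rangle$ vanishes on it for some $b\ne0$. The exceptional subspaces form a null set.*

*Proof.* They form a semialgebraic set. If it is not null, it contains an open set $\mathcal U$ on which $b=b(S)$ can be chosen continuously. Put
$$F(S,Z)=\langle b(S),\varphi(Z)\rangle.$$
Each $F(S,\cdot)$ is a nonzero analytic function, so $\{F\ne0\}$ is open and dense in $\mathcal U\times B$.

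Choose $S_0\in\mathcal U$ and $Z_0=(A_0,y_0)\in X_{S_0}\cap B$ such that $A_0$ has rank $m$, $A_0$ is injective on $S_0$, and $y_0\ne0$. Restrict to a product neighborhood of $(S_0,Z_0)$ where these three conditions persist. There, $Z\in X_S$ if and only if $S\cap L(Z)\neq0$. Moreover, $S_0\cap L(Z_0)$ is a line.

The group $GL_d\times GL_m$ acts by
$$(S,A,y)\mapsto(gS,\ g'Ag^{-1},\ g'y).$$
This action sends $L$ to $gL$. In particular, $Z\mapsto L(Z)$ is open near $Z_0$. Lemma 1 therefore gives pairs $(S_i,Z_i)$, $i\le N$, in our neighborhood such that $(S_i,L(Z_i))$ is a ladder.

The action is transitive on the open set where $\operatorname{rank}A=m$, $y\neq0$ and $S\cap L=0$. Indeed, $y$ and the image of a basis of $S$ are then independent, so suitable bases put the triple in a fixed normal form. The orbit maps are consequently open. Thus, for each $i$, a dense open set of group elements near the identity moves $(S_i,Z_i)$ into $\{F\neq0\}$.

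Apply one element that does so for all $i$. The matrix $[F(S_i,Z_j)]$ is now triangular with nonzero diagonal, so it has rank $N$. By the definition of $F$ it has rank at most $n$, a contradiction. ∎

Write $\xi=(A,s)$ and $Z(\bar U,\xi)=(A,A\bar Us)$. Let $E(f,\bar U,a,\delta)$ be the set of $\xi$ for which
$$\operatorname{sign}\langle a,f(Z(\bar U',\xi))\rangle\neq\operatorname{sign}\langle a,f(Z(\bar U,\xi))\rangle\quad\text{for some }\bar U'\text{ with }\|\bar U'-\bar U\|\le\delta.$$
Signs take values in $\{-1,0,1\}$. The next lemma is a quantitative form of Lemma 2 that is uniform over feature maps. It is proved in Appendix B.1.

**Lemma 3.** *There are $\alpha,C>0$, depending only on $d,m,k,\chi$, with the following property. For every $f$ with $n<N$ components and complexity at most $\chi$, every $\delta\in(0,1)$, and uniformly random $\bar U$,*
$$\mathbb E_{\bar U}\sup_{a\in\mathbb R^n}\mathbb P_\xi\big(E(f,\bar U,a,\delta)\big)\le C\delta^\alpha .$$

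*Proof of Theorem 1.* (a) Condition on the estimator's own randomness, and let $T\ge2$. Let $R$ be Haar distributed on $O(d)$, conditioned on $\|R-I\|\le\delta$. Let $\hat u$ and $\hat u'$ be the outputs on the samples $Z(\bar U,\xi_t)$ and $Z(R\bar U,\xi_t)$ respectively. Since $RS$ is uniform, it suffices to bound the probability that $\hat u'\ne0$ and $\|Q_{RS}\hat u'\|\le\varepsilon\|\hat u'\|$. On this event $\hat u'$ lies in
$$\mathcal C=\{v\neq0:\|Q_{RS}v\|_\infty\le\varepsilon\sqrt d\,\|v\|_\infty\}.$$
Membership in $\mathcal C$ is determined by the signs of at most $4d^2+d$ linear functionals.

Replace the samples one at a time. Given $\bar U$, $R$ and all other samples, each of these functionals of the output has the form $\langle a,f_t(Z_t)\rangle$. Lemma 3 therefore gives
$$\mathbb P(\hat u'\in\mathcal C)\le\mathbb P(\hat u\in\mathcal C)+CT\delta^\alpha .$$

The pair $(S,\hat u)$ is independent of $R$, and every $v\in\mathcal C$ satisfies $\|Q_{RS}v\|\le\varepsilon d\|v\|$. For fixed $v\ne0$, this inequality has probability at most $C\varepsilon$ under Haar measure. The event on which we conditioned $R$ has probability at least $c\delta^{d^2}$. Hence
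$$\mathbb P(\hat u\in\mathcal C)\le C\varepsilon\delta^{-d^2}.$$
Take $\delta=T^{-2/\alpha}$ and $\varepsilon=T^{-\gamma}$ with $\gamma=1+2d^2/\alpha$.

(b) Almost surely $S$ is the span of $\begin{bmatrix}I\\G\end{bmatrix}$ for some $G$. Cover $\{k+1,\dots,d\}$ by $\lceil(d-k)/\ell\rceil$ sets $I_j$ of size $\ell$, and assign $N-1$ samples to each set. Let $\pi$ restrict to the coordinates $\{1,\dots,k\}\cup I_j$. For a sample assigned to $I_j$, use the feature
$$\pi v_1\wedge\dots\wedge\pi v_\ell\in{\textstyle\bigwedge^\ell}\mathbb R^{k+\ell}\cong\mathbb R^N,$$
where $v_1,\dots,v_\ell$ is a semialgebraically chosen basis of $L(Z)=\langle x\rangle\oplus\ker A$.

Up to a nonzero scalar, this feature is distributed as $\pi x\wedge a_2\wedge\dots\wedge a_\ell$ with independent Gaussian vectors $a_i$. Such wedges span the hyperplane $\{\eta:\omega\wedge\eta=0\}$, where $\omega$ is the Plücker vector of $\pi S$. A nonzero polynomial vanishes with probability zero, so the $N-1$ features almost surely form a basis of this hyperplane.

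Their generalized cross product is multilinear and equals a nonzero multiple of $\omega$. Its coordinates include, up to known signs, a number $c_j\ne0$ and the entries of $c_jG_{I_j}$. Every entry of $(\prod_jc_j)\begin{bmatrix}I\\G\end{bmatrix}$ is thus a product of one multilinear form from each group of samples. ∎

## 4 CONSEQUENCES FOR PRODUCT ALGORITHMS

Theorem 1 applies to Algorithm 1 from a random start whenever the $M_t$ have bounded complexity and $d^2<N$. This includes all $3\le k<m\le d/2$ with $d\ge48$, since then $N>(d/2)^3/6\ge d^2$. We now examine the two remaining options: enlarging the state, and accepting a polynomial rate.

### 4.1 Global convergence in a lifted space

By Theorem 1, a recursion of bounded complexity with a linear readout needs state dimension at least $\sqrt N$ to converge linearly from a random start. Dimension $\binom dk$, which equals $N$ when $m=k+1$, is enough.

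**Algorithm 2 (lifted product).** Given $v_0\in\bigwedge^k\mathbb R^d$, set $v_{t+1}=\big(I-\bigwedge^kP_{L(Z_t)^\perp}\big)v_t$.

**Theorem 2.** *Let $1\le k<m\le d$, and let $\omega$ be a unit Plücker vector of $S$. For every $S$ and $v_0$, Algorithm 2 satisfies*
$$\mathbb E\|v_T-\langle v_0,\omega\rangle\omega\|^2\le\left(1-\frac{\binom{m-1}{k}}{k\binom{d-1}{k}}\right)^{T}\|v_0\|^2 .$$

*Proof.* The map $W=\bigwedge^kP_{L^\perp}$ is an orthogonal projection, and $W\omega=0$ because $x\in S\cap L$. It suffices to bound $\mathbb EW$ from below on $\omega^\perp$.

Given $u=x/\|x\|$, the space $L^\perp$ is a uniform $(m-1)$-dimensional subspace of $u^\perp$. Symmetry and a trace computation give
$$\mathbb E[W\mid u]=\frac{\binom{m-1}k}{\binom{d-1}k}\,{\textstyle\bigwedge^k}Q_u .$$
Take an orthonormal basis whose first $k$ vectors span $S$. By invariance under sign changes, $\mathbb E\bigwedge^kQ_u$ is diagonal in the induced basis. Its entry at a $k$-set $I$ is
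$$1-\mathbb E\|u_I\|^2=1-|I\cap\{1,\dots,k\}|/k,$$
which is at least $1/k$ unless $I=\{1,\dots,k\}$. ∎

For Gaussian $v_0$ the limit is nonzero almost surely, and a basis of $S$ is read off linearly as in Theorem 1(b). When $k=1$, Algorithm 2 is itself a $d\times d$ product. When $m=d$, its contraction factor is $1-1/k$, and Oja's original update is also available.

### 4.2 Local convergence in the original space

Call Algorithm 1 *coordinate-free* if its iterates have rank $k$ almost surely and
$$M_t(AR^T,y)=R\,M_t(A,y)R^T\qquad\text{for all }R\in O(d).$$
The $M_t$ may otherwise be arbitrary measurable functions, and may depend on $T$.

Call the initialization *invariant* if the joint law of $(S,\operatorname{span}U_0)$ is rotation invariant and $U_0$ is independent of the samples given $S$. This covers a uniform start, and also an isotropic warm start at any prescribed principal angles. Write $e_t=\mathbb Eh(U_t,S)$, and define
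$$C_-=\frac{k(k-1)(d-k)(d-m-2)}{dm},\qquad C_+=\frac{k(k-1)(d-k)(d-m)(m+k)}{d(m-1)^2}.$$

**Theorem 3.** *Let $2\le k<m<d$. There is $J\in(0,\infty)$, depending only on $d,m,k$ and satisfying $1/J\ge C_-$, such that the following hold for every $\beta>0$.*

*(a) There is $C_\beta=C_\beta(d,m,k)$ such that every coordinate-free product algorithm, from every invariant initialization with $e_0>0$, satisfies for all $T$*
$$e_T\ge\frac1{1/e_0+C_\beta+(J+\beta)T}.$$

*(b) There is $\delta>0$ such that, from an invariant initialization with $h(U_0,S)\le\delta$ almost surely, the update*
$$M_t=I+\frac{1}{t+\lceil T^{1/4}\rceil}\cdot\frac{d-1}{m-1}\,\big(k\hat z\hat z^T-\Pi\big)$$
*satisfies $\limsup_{T\to\infty}Te_T\le C_++\beta$.*

The proof is in Appendix B.2. The ratio $C_+/C_-$ tends to one when $k/m\to0$ and $d-m\to\infty$.

The error measure $\kappa=1-\prod_i\cos^2\phi_i$ of Balzano (2022) lies between $h/k$ and $h$. Part (a) therefore rules out geometric decay of $\mathbb E\kappa_t$ for every coordinate-free product algorithm. This happens as soon as $k\geq2$ and a single measurement is missing.

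## 5 DISCUSSION AND CONCLUSION

Within the classes studied here, the dependence of compressed GROUSE and compressed Oja on the current iterate is necessary for a linear rate, unless the state is lifted to dimension at least $\sqrt N$. An analysis that recovers their linear rate cannot do so by rewriting them as one of these unlifted products.

Some questions remain. The exponent in Theorem 1 is not explicit, and that theorem does not cover nonlinear readouts such as an eigendecomposition. The least state dimension is located only between $\sqrt N$ and $\binom dk$. When $N\le d^2$, general $d\times d$ products that are not coordinate-free escape both lower bounds. Finally, our proofs use Gaussian measurements and do not address missing entries.

# Supplementary Material

## A MOMENT CALCULATIONS

Assume $2\le k<m<d$ and put $p=d-m$. For $K\in\mathbb R^{d\times d}$, define
$$V_Z(K)=\mathbb E\big[\|Q_SKP_S\|_F^2\mid Z\big],\qquad \Delta_Z(K)=\mathbb E\Big[\frac{\operatorname{tr}P_SK}{k}-\frac{\operatorname{tr}Q_SK}{d-k}\,\Big|\,Z\Big].$$
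Adding a multiple of $I$ to $K$ changes neither quantity. Let $J(Z)$ be the supremum of $\Delta_Z(K)^2/V_Z(K)$ over nonscalar $K$, and let $J=\mathbb EJ(Z)$.

**Lemma 4.**

*(i) For traceless $K$, $V_Z(K)\ge\sigma\|K\|_F^2$, where $\sigma=c/(1+\|z\|^2)\le1$.*

*(ii) $0<J<\infty$ and $1/J\ge C_-$.*

*(iii) For $K_*=k\hat z\hat z^T-\Pi$, we have $\mathbb E\Delta_Z(K_*)=\frac{m-1}{d-1}$ and $\mathbb EV_Z(K_*)\le C_+\big(\frac{m-1}{d-1}\big)^2$.*

*Proof.* Given $Z$, write $x=z+w$ with $w\in\ker A$. The law of $x$ is rotation invariant with $\|x\|^2$ chi-squared on $k$ degrees of freedom. So $w$ has conditional density proportional to
$$(\|z\|^2+\|w\|^2)^{(k-d)/2}e^{-\|w\|^2/2}.\tag{1}$$
Given also $x$, the space $S$ is uniform among those containing $u=x/\|x\|$. Put $q=\|w\|^2/\|x\|^2$. Unconditionally, $q\sim\mathrm{Beta}(p/2,m/2)$.

Let $K_0$ and $K_1$ be the symmetric traceless part and the skew part of the compression of $K$ to $u^\perp$. For a uniform orthonormal pair $v_1,v_2\in u^\perp$, the fourth moments of the sphere give
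$$\mathbb E(v_2^TKv_1)^2=\frac{\|K_0\|_F^2}{(d-2)(d+1)}+\frac{\|K_1\|_F^2}{(d-1)(d-2)}.$$
Summing over bases of $S$ and $S^\perp$, the quantities conditioned on $u$ are
$$V(K\mid u)=\frac{d-k}{d-1}\|Q_uKu\|^2+(k-1)(d-k)\,\mathbb E(v_2^TKv_1)^2,\tag{2}$$
$$\Delta(K\mid u)=\frac1k\Big(u^TKu-\frac{\operatorname{tr}Q_uK}{d-1}\Big).\tag{3}$$

(i) By (2), $V(K\mid u)\ge c\min_\lambda\|Q_u(K-\lambda I)\|_F^2$. The directions $u_\pm=(z\pm w)/\|x\|$ are equally likely. Let $\lambda_\pm$ be their minimizers and $\varepsilon_\pm^2$ the minima. Testing on a unit vector orthogonal to both directions shows that $|\lambda_+-\lambda_-|\le\varepsilon_++\varepsilon_-$. Also,
$$Q_{u_+}+Q_{u_-}\succeq(1-|1-2q|)I\succeq2q(1-q)I.$$
Hence $q(1-q)\|K-\lambda_+I\|_F^2\le C(\varepsilon_+^2+\varepsilon_-^2)$. For traceless $K$ this gives
$$V_Z(K)\ge c\,\mathbb E[q(1-q)\mid Z]\,\|K\|_F^2.$$

Let $r=\min(1,\|z\|)$. Under (1), the event $r\le\|w\|\le2r$ has probability at least $c$. For $\|z\|\ge1$, both its mass and the total mass are of order $\|z\|^{k-d}$. For $\|z\|\le1$, both are of order $\|z\|^{k-m}$, since $m>k$. On this event $q(1-q)\ge c/(1+\|z\|^2)$, which proves (i).

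(ii) By (i), $J(Z)\le C/\sigma$, so $J<\infty$. Positivity follows from (iii).

The conditional law of $S$ is invariant under the group $O(m-1)\times O(p)$ that fixes $z$ and preserves $\ker A$. Averaging $K$ over this group preserves $\Delta_Z$ and does not increase $V_Z$. After subtracting a multiple of $I$, we may therefore take
$$K=a\hat z\hat z^T+b(\Pi-\hat z\hat z^T).$$
Then $\|Q_uKu\|^2=a^2q(1-q)$. The compression to $u^\perp$ has eigenvalues $aq$, $b$ and $0$, with multiplicities $1$, $m-1$ and $p-1$. With $\mu=\frac{k-1}{(d-2)(d+1)}$, equations (2) and (3) become
$$V(K\mid u)=\frac{d-k}{d-1}\Big[a^2q(1-q)+\mu\big\{(d-2)a^2q^2-2(m-1)abq+(m-1)pb^2\big\}\Big],\tag{4}$$
$$k(d-1)\Delta(K\mid u)=a(d-1-dq)-(m-1)b.\tag{5}$$

Put $b'=b-aq/p$. The braces in (4) are at least $(m-1)p\,b'^2$, and (5) equals $a(d-1)(1-q-q/p)-(m-1)b'$. Cauchy–Schwarz, applied conditionally on $Z$ and then averaged, gives
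$$J\le\frac1{k^2(d-1)(d-k)}\left[(d-1)^2\,\mathbb E\frac{(1-q-q/p)^2}{q(1-q)}+\frac{m-1}{\mu p}\right].$$
For $p\ge3$, the expectation equals
$$\frac m{p-2}-\frac2p+\frac1{p(m-2)}\le\frac m{p-2}.$$
The bracket is then at most $\frac{md(d-1)}{p-2}\cdot\frac k{k-1}$, so $J\le1/C_-$. For $p\le2$ we have $C_-\le0$, and there is nothing to prove.

(iii) Substitute $a=k-1$ and $b=-1$, and use
$$\mathbb Eq=\frac pd,\qquad \mathbb Eq^2=\frac{p(p+2)}{d(d+2)},\qquad \mathbb Eq(1-q)=\frac{pm}{d(d+2)}.$$
Equation (5) gives the stated mean. Equation (4) gives
$$\mathbb EV_Z(K_*)=\frac{(d-k)p(k-1)}{d(d-1)}\left[\frac{(k-1)m}{d+2}+\frac{(k-1)^2(p+2)}{(d+1)(d+2)}+\frac{(m-1)(d+2k-2)}{(d-2)(d+1)}\right].$$
Since $p+2\le d+1$ and $(m-1)(d-1)\le m(d-2)$, the bracket times $d-1$ is at most
$$(k-1)m+(k-1)^2+m+2(k-1)\le k(m+k).$$
This is the stated bound. ∎

## B THEORETICAL DETAILS

### B.1 Proof of Lemma 3

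We use the following standard facts (Bochnak et al., 1998), some of which also appeared in Lemma 2.

- Quantifiers and suprema preserve semialgebraicity, with uniform bounds on complexity.
- Semialgebraic choices exist. Semialgebraic functions are continuous off a set with empty interior.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial of bounded degree.
- An analytic function on a ball that satisfies a nonzero polynomial equation is semialgebraic.
- A semialgebraic function of $\delta$ that tends to zero as $\delta\downarrow0$ is $O(\delta^\alpha)$ for some $\alpha>0$.

We also use the theorem of Wongkew (1993): within a unit ball, the $r$-neighborhood of the zero set of a nonzero polynomial has volume at most $Cr$ for $r\le1$, where $C$ depends only on the degree and dimension.

**Step 1: thickness controls probability.** Let $\operatorname{th}(E)$ be the supremum of the $r\le1$ for which $E$ contains an open ball of radius $r$ whose center has norm at most $1/r$. Throughout, $\sup\emptyset=0$. For semialgebraic $E$ of bounded complexity and a fixed Gaussian measure,
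$$\mathbb P(E)\le C\operatorname{th}(E).\tag{6}$$
Indeed, if $\operatorname{th}(E)<r\le1$, every point of $E$ with norm at most $1/r$ is within $r$ of $\partial E$. Summing Wongkew's bound over unit balls against the Gaussian density bounds the probability of these points by $Cr$. The Gaussian tail beyond $1/r$ is also at most $Cr$.

**Step 2: compactness of algebraic functions.** Let $B$ be a real ball, and let $\mathcal B$ be the concentric complex ball of twice the radius. Suppose the functions $g_j$ are holomorphic on $\mathcal B$, bounded in $L^2(B)$, and satisfy $P_j(Z,g_j(Z))=0$ for nonzero real polynomials $P_j$ of bounded degree. We claim that a subsequence converges locally uniformly to an algebraic function.

Normalize the coefficients and pass to a subsequence so that $P_j\to P\ne0$. Let $P_{\rm top}(Z)$ be the leading coefficient of $P(Z,\zeta)$ in $\zeta$. Take a compact connected set $\mathcal K\subset\mathcal B\setminus\{P_{\rm top}=0\}$ that contains a small real ball inside $B$. The $L^2$ bound gives points of $\mathcal K$ at which the $|g_j|$ are bounded.

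For large fixed $r$ and all large $j$, the polynomial $P_j$ has no zero on $\mathcal K\times\{|\zeta|=r\}$. Connectedness then forces $|g_j|<r$ on $\mathcal K$. Since $\mathcal B\setminus\{P_{\rm top}=0\}$ is connected, the $g_j$ are locally bounded on it. The maximum principle, on small circles that avoid $\{P_{\rm top}=0\}$, extends the bound to $\mathcal B$. Montel's theorem gives a limit $g$, and $P(Z,g(Z))=0$. This proves the claim.

To apply it, note that each component of a feature map $f$ is a root of a squarefree polynomial of bounded degree. Let $H_f$ be the product of the leading coefficients and discriminants of these polynomials, and of a nonzero polynomial vanishing on the discontinuities of $f$. It is nonzero and has bounded degree. If $H_f$ has no zero on $\mathcal B$, the components of $f|_B$ extend holomorphically to $\mathcal B$. Their linear combinations are algebraic of bounded degree.

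**Step 3: reduction to a limit.** Generate $\bar U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ from a standard Gaussian matrix $\Gamma$. Define
$$\rho(f,\Gamma,\delta)=\sup_a\operatorname{th}E(f,\bar U,a,\delta),$$
$$\bar\rho(\delta)=\sup\big\{r:\ \operatorname{th}\{\Gamma:\rho(f,\Gamma,\delta)>r\}>r\ \text{ for some }f\big\}.$$
Here $f$ ranges over maps with $n$ components and complexity at most $\chi$. These form a semialgebraic family, so both functions are semialgebraic.

It suffices to show that $\bar\rho(\delta)\to0$. In that case $\bar\rho(\delta)<\delta^\alpha$ for some $\alpha>0$ and all small $\delta$. Applying (6) in $\Gamma$ gives $\mathbb E\rho\le C\delta^\alpha$ for every $f$. Applying (6) in $\xi$ then proves the lemma.

**Step 4: the limit is zero.** Suppose not. After passing to a subsequence, there are $r>0$, $\delta_j\to0$, maps $f_j$ and a fixed open ball of matrices $\Gamma$ on which $\rho(f_j,\Gamma,\delta_j)>r$. Normalize so that $H_{f_j}\to H\ne0$.

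Consider the countably many balls $B$ with rational center and radius for which $H$ has no zero on the closure of $\mathcal B$. For each, take an $L^2(B)$-orthonormal basis $\varphi_j^B$ of the span of the components of $f_j|_B$. By Step 2 and a diagonal argument, we may assume that each $\varphi_j^B$ converges uniformly on $B$. The limit $\varphi^B$ is analytic, semialgebraic and orthonormal, with at most $n$ components.

By Lemma 2, we can fix $\Gamma$ in our open ball so that $S$ is not exceptional for any $\varphi^B$. We can also require that $\xi\mapsto H(Z(\bar U,\xi))$ is not identically zero. This holds for almost every $\Gamma$, because $Z$ has a density when $S$ is uniform.

Along a further subsequence there are vectors $a_j$ and a fixed open ball $W\subset E(f_j,\bar U,a_j,\delta_j)$. Choose $\xi_0=(A_0,s_0)\in W$ such that $A_0\bar U$ is injective and $H(Z_0)\ne0$, where $Z_0=Z(\bar U,\xi_0)$. Near $Z_0$ on $X_S$, the coefficient vector $s=(A\bar U)^+y$ is continuous. So one of our balls $B\ni Z_0$ satisfies $X_S\cap B\subset Z(\bar U,W)$.

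For large $j$, the function $\langle a_j,f_j\rangle$ takes two different signs on $B$. It is therefore a positive multiple of $\langle b_j,\varphi_j^B\rangle$ with $\|b_j\|=1$, and we may assume $b_j\to b$. Every $Z\in X_S\cap B$ is a limit of points $Z_j'$ with
$$\langle b_j,\varphi_j^B(Z)\rangle\,\langle b_j,\varphi_j^B(Z_j')\rangle\le0 .$$
Hence $\langle b,\varphi^B(Z)\rangle=0$ on $X_S\cap B$. This makes $S$ exceptional, a contradiction. ∎

### B.2 Proof of Theorem 3

For $\|K\|_F\le1/2$ and $h=h(U,S)$, Taylor's theorem gives
$$h((I+K)U,S)=h-2\langle Q_UP_SP_U,K\rangle+\|Q_SKP_S\|_F^2+O\big(\|K\|_F^2(\sqrt h+\|K\|_F)\big).\tag{7}$$
The linear term comes from the derivative $Q_UKP_U+P_UK^TQ_U$ of the projection. The quadratic term is $\|Q_SKP_S\|_F^2$ when $U=S$. It is Lipschitz in $U$, and $\|P_U-P_S\|_F^2=2h$.

**Part (a).** The joint law of $(S,U_t)$ stays rotation invariant. Consider one step, and write
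$$U=U_t,\quad e=e_t,\quad M=M_t(Z),\quad e'(Z)=\mathbb E[h(MU,S)\mid Z].$$
Given $S$, the estimate $U$ is independent of $Z$ and invariant under $O(S)\times O(S^\perp)$. Taking traces identifies the two invariant means:
$$\mathbb E[P_U\mid S]=\Big(1-\frac ek\Big)P_S+\frac e{d-k}Q_S,\qquad \mathbb E[Q_UP_SP_U\mid S]=\tilde e\Big(\frac{P_S}k-\frac{Q_S}{d-k}\Big),\tag{8}$$
where $\tilde e=\mathbb E\sum_i\sin^2\phi_i\cos^2\phi_i\in[0,e]$. Since $MP_U=P_{MU}MP_U$, we have $\|Q_SMP_U\|_F^2\le\|M\|^2h(MU,S)$. Therefore
$$\|M\|^2e'(Z)\ge\Big(1-\frac ek\Big)V_Z(M)+\frac e{d-k}\,\mathbb E\big[\|Q_SMQ_S\|_F^2\mid Z\big].\tag{9}$$

*One step reduces the error by at most a constant factor.* By equivariance, $M$ preserves the row space of $A$ and acts as a scalar on $\ker A$. Suppose the last expectation in (9) vanishes for such an $M$. By (1) and continuity, $Q_SMQ_S=0$ for every $S$ that meets $L(Z)$.

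As $d-k\ge2$, this gives $v^TMv'=0$ whenever $v,v'$ are orthogonal to a common nonzero vector of $L(Z)$. Taking that vector in $\ker A$ shows that the row-space block of $M$ is zero. Taking it to be $z$ shows that the kernel block is zero.

By compactness, the expectation is thus at least $\tau(Z)\|M\|^2$, with $\tau(Z)>0$ independent of $M$. Averaging (9) yields
$$e_{t+1}\ge c\,e_t.\tag{10}$$

*Small errors decrease only quadratically.* Let $\theta=C_1\sqrt e\,\sigma^{-3/2}$, with $\sigma$ from Lemma 4 and $C_1$ a large constant. Suppose that $\theta\le1/2$ and $e'(Z)\le e$. Then $e\le\sigma/32$.

Write $M=\lambda I+M^\circ$ with $M^\circ$ traceless. By (9) and Lemma 4(i),
$$\sigma\|M^\circ\|_F^2\le2e\|M\|^2\le4e\big(\lambda^2+\|M^\circ\|_F^2\big).$$
So $M$ is a nonzero multiple of $I+K$, where $K$ is traceless and $\|K\|_F^2\le8e/\sigma\le1/4$.

Insert (8) into (7). The expected remainder is at most $C\|K\|_F^2\sqrt{e/\sigma}\le\theta V_Z(K)$. Hence
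$$e'(Z)\ge e-2e\sqrt{J(Z)V_Z(K)}+(1-\theta)V_Z(K)\ge e-\frac{J(Z)}{1-\theta}\,e^2 .$$
The last bound is trivially true when $e'(Z)>e$. If instead $\theta>1/2$, then
$$e-e'(Z)\le e\le4C_1^2\sigma^{-3}e^2.$$

In both cases, $(e-e'(Z))/e^2$ is bounded by a function of $(e,Z)$ that does not involve the algorithm. This function is at most $C\sigma^{-3}$, which is integrable, and it tends to $J(Z)$ as $e\to0$. By dominated convergence,
$$e_{t+1}\ge e_t-(J+o(1))\,e_t^2\qquad\text{as }e_t\to0,$$
uniformly over algorithms.

Thus there is $e_*>0$ such that $1/e_{t+1}\le1/e_t+J+\beta$ whenever $e_t\le e_*$. When $e_t>e_*$, (10) gives $1/e_{t+1}\le1/(ce_*)$. Induction proves (a) with $C_\beta=1/(ce_*)$.

**Part (b).** Put $K=\frac{d-1}{m-1}K_*$, $t_0=\lceil T^{1/4}\rceil$, $\eta_t=1/(t+t_0)$ and $h_t=h(U_t,S)$. The matrix $K$ is bounded. By symmetry and Lemma 4(iii), $\mathbb E[K\mid S]$ equals $P_S$ plus a multiple of $I$, and $\mathbb E[\|Q_SKP_S\|_F^2\mid S]\le C_+$.

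For large $T$, equation (7) gives $|h_{t+1}-h_t|\le C\eta_t$ and
$$\mathbb E[h_{t+1}\mid S,U_0,\dots,U_t]\le h_t-2\eta_t\sum_i\sin^2\phi_i\cos^2\phi_i+\eta_t^2\big(C_++C\sqrt{h_t}+C\eta_t\big).$$
Take $\delta\le1/8$, and let $t_*$ be the first time that $h_t>2\delta$. The total upward drift is at most $C/t_0$. The maximal form of Azuma's inequality therefore gives
$$\mathbb P(t_*\le T)\le e^{-c\delta^2t_0}=o(1/T).$$

Since $\sum_i\sin^2\phi_i\cos^2\phi_i\ge h_t(1-h_t)$, the sequence $a_t=\mathbb E[h_t\mathbf 1_{t_*>t}]$ satisfies, for large $T$,
$$a_{t+1}\le(1-\nu\eta_t)a_t+\eta_t^2(C_++C\sqrt\delta),\qquad \nu=2-4\delta\ge\tfrac32 .$$
Unrolling the recursion gives
$$a_T\le C\Big(\frac{t_0}T\Big)^\nu+(1+o(1))\frac{C_++C\sqrt\delta}{(\nu-1)T}.$$
The first term is $O(T^{-9/8})$, and $e_T\le a_T+k\,\mathbb P(t_*\le T)$. Choosing $\delta$ small completes the proof. ∎
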